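# THE GRADIENT COMPLEXITY OF MINIMAX PROBLEMS WITH MANY OBJECTIVE FUNCTIONS OF WHICH FEW ARE ACTIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Working-set methods for minimizing the maximum of $m$ smooth functions evaluate every function at each trial point but differentiate only a few. Their premise is that few functions matter at the solution. We determine how many gradient evaluations this premise can save. Suppose that the functions are strongly convex with condition number $\kappa$ and that some optimal multiplier has at most $s$ nonzero entries. A randomized SQP-type method then reaches relative accuracy $\epsilon$ with $O(s\kappa\log(1/\epsilon))$ gradient evaluations, and evaluates all function values at a number of points that is larger by a logarithmic factor. Neither count depends on the number of variables, and no nondegeneracy is assumed. For $\kappa\ge4$ and sufficiently many functions and variables, the gradient count is optimal up to a constant factor; in particular, acceleration is impossible. In high dimension, deterministic methods need all $m$ gradients even when $s=\kappa=1$. Without convexity, given directional derivatives, an SQP direction with $s$ binding objectives can be computed exactly with an expected $O(s^2\log(em/s))$ gradient evaluations. These bounds count evaluations only. The arithmetic is exponential in $s$, and we show that attaining the gradient bound entails approximating set covers.

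**Key words.** minimax problems, many objective functions, working sets, sequential quadratic programming, oracle complexity, randomized algorithms.

**AMS(MOS) subject classifications.** 49M37, 65K05, 68Q25, 90C34, 90C47, 90C60

## 1. Introduction.

Design problems with specifications over a range of times, frequencies or operating conditions lead, after discretization, to

$$(P)\qquad \text{minimize}\quad \Phi(x):=\max_{\omega\in\Omega}\phi(x,\omega),\quad x\in\mathbb R^n,$$

where $\Omega$ is a finite set of large cardinality $m$. Often one simulation returns $\phi(x,\omega)$ for every $\omega$, whereas each gradient requires a separate adjoint computation. Often, too, the number $s$ of objectives active at the solution is small. One would like to pay for these objectives only.

This is the purpose of the SQP algorithm of Zhou and Tits [21], which builds on [17]. It evaluates all objectives during the line search, and uses these values and the previous multipliers to choose a small working set whose gradients are computed. They prove global convergence and, under regularity assumptions, fast local convergence. They also report large savings in gradient evaluations over the method of Han [11], which differentiates every objective. Their analysis does not say whether the savings can be guaranteed. Is there a method whose total number of gradient evaluations is governed by $s$?

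Existing global bounds involve other quantities. Let the objectives be strongly convex with condition number $\kappa$, and let $\epsilon$ be the required accuracy. The accelerated minimax method of Nesterov [16, §2.3] uses $O(m\sqrt\kappa\log(\kappa/\epsilon))$ gradients. The gradient counts for bundle methods [7] and for sampling methods [4], [10] grow as a power of $1/\epsilon$. Cutting plane methods [15] and Clarkson's algorithm [6] depend polynomially on $n$. Recent linear rates for bundle methods [13] involve the number of smooth pieces. The bounds in terms of $s$ that we know of take effect after an initial phase, as in [21] and in Garber's analysis of Frank–Wolfe methods [9]. The length of that phase depends on the margin by which the other objectives are inactive, and this margin typically vanishes as the mesh is refined.

In this paper we show that, for strongly convex objectives, the worst-case number of gradient evaluations is

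$$\Theta\big(s\kappa\log(1/\epsilon)\big).\tag{1.1}$$

The upper bound holds for all $m$ and $n$, and requires only an optimal multiplier with at most $s$ nonzero entries (Corollary 3.4). The lower bound holds for $\kappa\ge4$, $\epsilon\le1/128$ and large $m$. It covers every randomized method whose number of function evaluations is bounded independently of $n$ (Corollary 4.6). Some such restriction is necessary, since finite differences at $n+1$ points approximate all gradients. If the active set were known, Nesterov's method would replace $\kappa$ in (1.1) by $\sqrt\kappa$, up to a logarithm. Thus an unknown active set rules out acceleration, but the gradient count need not grow with $m$.

The method attaining (1.1) chooses its working set by evaluating all objectives at a few *random* points near the iterate. These values estimate the length of every combination of $s$ gradients before any gradient is computed. The choice requires solving $\binom ms$ small quadratic programs, so the arithmetic is polynomial only for fixed $s$.

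Both features have a reason. In high dimension every deterministic method, including that of [21] with any deterministic heuristics, needs all $m$ gradients on some problem with $s=\kappa=1$ (Theorem 4.7). And any method attaining (1.1) finds, on suitable problems, constant-factor approximations to set covers (Proposition 4.8).

The same device applies without convexity. If directional derivatives are available, each search direction of Han's method can be computed exactly, at an evaluation cost that depends only on the number of binding objectives and on $\log m$ (Theorem 3.6).

Several of our tools are borrowed. The estimate for sparse combinations is the restricted isometry argument of compressed sensing [2]. Random finite differences are used for another purpose in [5]. The use of an exact linear term with a sketched quadratic term in Algorithm 2.2 comes from Pilanci and Wainwright [18], whose guarantees depend on the geometry of a tangent cone. Choosing an improvement at random is a standard device in linear programming [6], [14]. The lower bounds use random rotations and hidden indices as in [15], [20], [4]. For affine objectives, our oracle is essentially the one-sided oracle of Kornowski and Shamir [12].

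The algorithms are stated in §2 and analyzed in §3. The lower bounds are proved in §4, and §5 contains final remarks. Two technical proofs are deferred to an appendix, §6.

## 2. Preliminaries and Algorithm Statement.

**Assumption 1.** Each function $\phi(\cdot,\omega)$ is continuously differentiable on $\mathbb R^n$.

A method has access to $(P)$ through three kinds of *calls*.

- A *sweep* at $x$ returns $\phi(x,\omega)$ for all $\omega\in\Omega$.
- A *tangent sweep* at $x$ along $d$ returns, in addition, $\langle\nabla_x\phi(x,\omega),d\rangle$ for all $\omega\in\Omega$.
- A *gradient evaluation* returns $\nabla_x\phi(x,\omega)$ for one pair $(x,\omega)$.

Answers are exact, and each call may be any measurable function of the earlier answers and of a random seed. Algorithm 2.1 uses no tangent sweeps; the lower bounds allow them. Norms are Euclidean and logarithms are natural unless a base is shown.

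For nonempty $S\subseteq\Omega$ and symmetric $H>0$, consider

$$QP(x,H,S)\qquad\text{minimize}\quad \tfrac12\langle d,Hd\rangle+\max_{\omega\in S}\{\phi(x,\omega)+\langle\nabla_x\phi(x,\omega),d\rangle\}.$$

Up to an additive constant, this is the subproblem of [21]. Let $A$ be the matrix with columns $H^{-1/2}\nabla_x\phi(x,\omega)$, $\omega\in\Omega$, and let $\Delta(S)$ be the set of probability vectors on $\Omega$ supported in $S$. By duality, the optimal value is

$$v(x,H,S)=\max_{\mu\in\Delta(S)}\ell(\mu),\qquad \ell(\mu):=\sum_\omega\mu_\omega\phi(x,\omega)-\tfrac12\|A\mu\|^2.\tag{2.1}$$

A maximizer $\mu$ is called a *multiplier*. It yields the unique solution $d=-H^{-1/2}A\mu$.

A *sketching matrix* is a $p\times n$ matrix whose entries are independent and equal to $\pm p^{-1/2}$ with equal probability. The following is [19, Theorem 4.6.1] combined with a union bound.

**LEMMA 2.1.** *There is an absolute constant $c_1$ with the following property. Let $V_1,\dots,V_J$ be fixed subspaces of $\mathbb R^n$ of dimension at most $r$, where $r\geq1$. Let $\beta\in(0,1)$ and $p\ge c_1(r+\log(J/\beta))$. With probability at least $1-\beta$, a sketching matrix $\Pi$ satisfies*

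$$\tfrac78\|g\|^2\le\|\Pi g\|^2\le\tfrac98\|g\|^2\qquad\forall g\in V_1\cup\dots\cup V_J.\tag{2.2}$$

The first algorithm is meant for problems that satisfy the following.

**Assumption 2.** Each $\phi(\cdot,\omega)$ is $\sigma$-strongly convex and has an $L$-Lipschitz gradient. We put $\kappa=L/\sigma$.

Then $(P)$ has a unique solution $x^*$, with value $\Phi^*$. For $1\le s\le m$ define

$$\delta_s=\Phi^*-\max_{|S|=s}\ \min_x\ \max_{\omega\in S}\phi(x,\omega)\ \ge0.$$

If $x^*$ has a KKT multiplier with at most $s$ nonzero entries, then $\delta_s=0$. This is the case, in particular, when at most $s$ objectives are active at $x^*$.

**Algorithm 2.1.**

*Parameters.* $L$; integers $s$ and $p$; $\tau>0$.

*Data.* $x_0\in\mathbb R^n$.

*Step 0. Initialization.* Set $k=0$.

*Step 1. Sketch.* Draw a new sketching matrix $\Pi_k$, with rows $\pi_1,\dots,\pi_p$. Using $p+1$ sweeps, form for each $\omega$ the vector $\hat g_\omega\in\mathbb R^p$ with entries $(\phi(x_k+\tau\pi_j,\omega)-\phi(x_k,\omega))/\tau$.

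*Step 2. Working set.* Among probability vectors $\mu$ with at most $s$ nonzero entries, find one, $\hat\mu$, that maximizes

$$\sum_\omega\mu_\omega\phi(x_k,\omega)-\frac1{3L}\Big\|\sum_\omega\mu_\omega\hat g_\omega\Big\|^2.$$

Let $\Omega_k$ be its support.

*Step 3. Update.* Evaluate $\nabla_x\phi(x_k,\omega)$ for $\omega\in\Omega_k$, and solve $QP(x_k,3LI,\Omega_k)$ for $d_k$. Set $x_{k+1}=x_k+d_k$, increase $k$ by one, and return to Step 1. □

The set $\Omega_k$ need not contain a maximizer of $\phi(x_k,\cdot)$, and $\Phi(x_k)$ need not decrease.

The second algorithm requires only Assumption 1. It solves the full subproblem $QP(x,H,\Omega)$ by eliminating candidates for the binding set.

**Algorithm 2.2.**

*Parameters.* Integers $s$ and $p$.

*Data.* $x$ and $H$.

*Step 0. Initialization.* Draw a sketching matrix $\Pi$, with rows $\pi_j$. Obtain $\Pi A$ from tangent sweeps along the $p$ vectors $H^{-1/2}\pi_j$. Let $\mathcal C$ be the family of all $s$-element subsets of $\Omega$.

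*Step 1. Trial direction.* Choose $S$ uniformly from $\mathcal C$. Evaluate its gradients, and compute the solution $d$ and a multiplier $\mu$ of $QP(x,H,S)$.

*Step 2. Test.* By one tangent sweep, obtain $c_\omega=\phi(x,\omega)+\langle\nabla_x\phi(x,\omega),d\rangle$ for all $\omega$. If $\max_\Omega c_\omega=\max_Sc_\omega$, return $d$.

*Step 3. Elimination.* For each $S'\in\mathcal C$ compute

$$\hat v(S')=\max_{\nu\in\Delta(S')}\big\{\langle c,\nu-\mu\rangle-\tfrac12\|\Pi A(\nu-\mu)\|^2\big\}.$$

Keep in $\mathcal C$ only those $S'$ for which $\hat v(S')\ge0.7\max_{\mathcal C}\hat v$. Return to Step 1. □

## 3. Convergence Analysis.

**3.1. Strongly convex problems.** Assumptions 1 and 2 are in force. We first show that a working set gives a contraction whenever the value of its subproblem is at least $\Phi^*$. Write $v_k=v(x_k,3LI,\Omega_k)$. For a probability vector $\mu$, let

$$\phi_\mu=\sum_\omega\mu_\omega\phi(\cdot,\omega),\qquad g_\mu=\nabla\phi_\mu(x_k),\qquad \hat g_\mu=\sum_\omega\mu_\omega\hat g_\omega .$$

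**LEMMA 3.1.** *At every iteration,*

$$\|x_{k+1}-x^*\|^2\le\Big(1-\frac1{3\kappa}\Big)\|x_k-x^*\|^2+\frac2{3L}(\Phi^*-v_k).$$

*Proof.* Let $\mu$ be a multiplier in Step 3. Then $d_k=-g_\mu/(3L)$ and $v_k=\phi_\mu(x_k)-\|g_\mu\|^2/(6L)$. Strong convexity gives

$$\Phi^*\ge\phi_\mu(x^*)\ge\phi_\mu(x_k)+\langle g_\mu,x^*-x_k\rangle+\frac\sigma2\|x_k-x^*\|^2.$$

Use this to bound the inner product in

$$\|x_{k+1}-x^*\|^2=\|x_k-x^*\|^2+\frac2{3L}\Big(\langle g_\mu,x^*-x_k\rangle+\frac{\|g_\mu\|^2}{6L}\Big).\qquad\square$$

**LEMMA 3.2.** *Suppose that $\Pi_k$ satisfies (2.2) on the span of every $s$ of the gradients at $x_k$. Then $v_k\ge\Phi^*-\delta_s-\frac23Ln^2\tau^2$.*

*Proof.* Since $\|\pi_j\|^2=n/p$, each difference quotient is in error by at most $L\tau n/(2p)$. Hence $\|\hat g_\mu-\Pi_kg_\mu\|\le\zeta:=L\tau n/2$. Let $\mu$ have at most $s$ nonzero entries. From (2.2) and the inequalities $(a+b)^2\le\frac32a^2+3b^2$ and $(a+b)^2\le\frac65a^2+6b^2$, we get

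$$\tfrac12\|g_\mu\|^2-2\zeta^2\le\|\hat g_\mu\|^2\le\tfrac32\|g_\mu\|^2+6\zeta^2.\tag{3.1}$$

Let $\nu$ be a KKT multiplier of a subproblem attaining the maximum in the definition of $\delta_s$. It has at most $s$ nonzero entries, and $\min\phi_\nu=\Phi^*-\delta_s$. By (2.1), (3.1) and the choice of $\hat\mu$,

$$\begin{aligned}v_k&\ge\phi_{\hat\mu}(x_k)-\frac{\|g_{\hat\mu}\|^2}{6L}\ge\phi_{\hat\mu}(x_k)-\frac{\|\hat g_{\hat\mu}\|^2+2\zeta^2}{3L}\\&\ge\phi_\nu(x_k)-\frac{\|\hat g_\nu\|^2+2\zeta^2}{3L}\ge\phi_\nu(x_k)-\frac{\|g_\nu\|^2}{2L}-\frac{8\zeta^2}{3L}.\end{aligned}$$

Finally, $\phi_\nu(x_k)-\|g_\nu\|^2/(2L)\ge\phi_\nu(x_k-g_\nu/L)\ge\Phi^*-\delta_s$. □

**THEOREM 3.3.** *Let Assumptions 1 and 2 hold. Let $K\ge1$, $\beta\in(0,1)$ and $p\ge c_1(2s\log(em/s)+\log(K/\beta))$. With probability at least $1-\beta$, Algorithm 2.1 satisfies*

$$\|x_K-x^*\|^2\le\Big(1-\frac1{3\kappa}\Big)^K\|x_0-x^*\|^2+\frac{2\delta_s}\sigma+\frac43\kappa n^2\tau^2.$$

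*Proof.* The matrix $\Pi_k$ is independent of $x_k$, and $\binom ms\le(em/s)^s$. By Lemma 2.1, the hypothesis of Lemma 3.2 fails at a given iteration with probability at most $\beta/K$. If it never fails, combine Lemmas 3.1 and 3.2 and sum the geometric series. □

Let $\mathcal P(m,n,s,\kappa)$ be the class of problems that satisfy Assumptions 1 and 2 with $\sigma=1$, $L=\kappa$, $\delta_s=0$ and $\|x^*\|\le1$. The normalizations of $\sigma$ and of the initial distance can be achieved by translation and scaling.

**COROLLARY 3.4.** *Let $0<\epsilon\le1/2$ and $K=\lceil3\kappa\log(2/\epsilon^2)\rceil$. On $\mathcal P(m,n,s,\kappa)$, a point within $\epsilon$ of $x^*$ is found with probability at least $1-\beta$ using at most $sK$ gradient evaluations and $O(K(s\log(em/s)+\log(K/\beta)))$ sweeps.*

*Proof.* Take $x_0=0$ and $\tau=\epsilon/(2n\sqrt\kappa)$. The bound in Theorem 3.3 is then at most $\epsilon^2/2+\epsilon^2/3$. □

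**3.2. Exact SQP directions.** We now drop Assumption 2 and fix $x$ and $H$. Put $v^*=v(x,H,\Omega)$ and $\gamma(S)=v^*-v(x,H,S)$.

The test in Step 2 of Algorithm 2.2 succeeds if and only if $\gamma(S)=0$. Indeed, if it succeeds, the objective of the full subproblem at $d$ equals $v(x,H,S)\le v^*$, so $d$ is optimal. Conversely, if $\gamma(S)=0$, then $\mu$ maximizes $\ell$ over $\Delta(\Omega)$. Since $c=\nabla\ell(\mu)$, the largest entry of $c$ is then attained on the support of $\mu$.

**LEMMA 3.5.** *Suppose that $\Pi$ satisfies (2.2) on the span of any $2s$ or fewer columns of $A$, and that $\mathcal C$ contains a set $S^*$ with $\gamma(S^*)=0$. Then $S^*$ survives Step 3, and every survivor $S'$ satisfies $\gamma(S')\le0.85\,\gamma(S)$.*

*Proof.* Write $\gamma=\gamma(S)$, and let $\mu^*\in\Delta(S^*)$ maximize $\ell$ over $\Delta(\Omega)$. For $\nu\in\Delta(\Omega)$, put $e(\nu)=v^*-\ell(\nu)$. First order optimality of $\mu^*$ gives $\|A(\nu-\mu^*)\|^2\le2e(\nu)$. Hence

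$$\|A(\nu-\mu)\|^2\le4(e(\nu)+\gamma),\qquad\|A(\mu^*-\mu)\|^2\le2\gamma.$$

Also,

$$\langle c,\nu-\mu\rangle-\tfrac12\|A(\nu-\mu)\|^2=\ell(\nu)-\ell(\mu)=\gamma-e(\nu).$$

For $\nu\in\Delta(S')$, replacing $A$ by $\Pi A$ changes the left side by at most $\|A(\nu-\mu)\|^2/16$. Since $e(\nu)\ge\gamma(S')$, it follows that

$$\hat v(S')\le\tfrac54\gamma-\tfrac34\gamma(S'),\qquad\hat v(S^*)\ge\tfrac78\gamma.$$

As $0.7\cdot\frac54=\frac78$, the set $S^*$ survives. Any survivor satisfies $0.7\cdot\frac78\gamma\le\frac54\gamma-\frac34\gamma(S')$, which is the second claim. □

**THEOREM 3.6.** *Let Assumption 1 hold, and suppose that $QP(x,H,\Omega)$ has a multiplier with at most $s$ nonzero entries. Its exact solution can be computed, without knowledge of $s$, with an expected $O(s^2\log(em/s))$ gradient evaluations and $O(s\log(em/s))$ tangent sweeps. The implied constants are absolute.*

*Proof.* Suppose first that $s$ is known. By Lemma 2.1, for a suitable $p=O(s\log(em/s))$, the hypothesis on $\Pi$ in Lemma 3.5 holds with probability at least $15/16$. Fix such a $\Pi$.

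Let $h_j=1+\frac12+\dots+\frac1j$ and $h_0=0$. We claim that, from a family $\mathcal C\ni S^*$ of size $J$, the expected number of passes through Step 1 is at most $h_J$. Order $\mathcal C$ by nondecreasing $\gamma$. If the $j$th set is chosen, then either the algorithm stops or at most $j-1$ sets survive, among them $S^*$. By induction, the expectation is at most $1+J^{-1}\sum_{j=1}^Jh_{j-1}=h_J$.

Initially $h_J\le1+s\log(em/s)$. Abort the run after $16(1+s\log(em/s))$ passes, or if $\mathcal C$ becomes empty. By Markov's inequality, this truncated run succeeds with total probability at least $7/8$. Its cost has the stated order, and any direction it returns is correct.

If $s$ is unknown, perform independent truncated runs with parameters $\min\{2^j,m\}$, $j=0,1,\dots$, until one succeeds. The run with parameter $m$ succeeds at once. The cost bounds of the runs with parameter below $s$ sum to the stated order. From then on, the cost bound grows by a factor of at most $4$ per run, while each run fails with probability at most $1/8$. Summing the geometric series completes the proof. □

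## 4. Lower Bounds.

Throughout this section, $N\ge1$ bounds the total number of calls. Budgets are enforced whatever answers a method receives.

**4.1. Randomized methods.** We use problems of the form $\phi(x,\omega)=\psi_\omega(U^Tx)$, where $U$ is a uniformly distributed orthogonal matrix. Points and gradients are described in the coordinates $z=U^Tx$. The following lemma, proved in the appendix, says that sweeps do little to locate a direction that has not appeared in a gradient.

**LEMMA 4.1.** *Let $F$ be a fixed subspace of dimension $r\geq1$, let $0<\eta\le1$, and let $n\ge100Nr/\eta^2$. Let a method be answered from functions $\psi_\omega$ that may change as a function of the preceding calls. Suppose that each gradient returned lies in the span of its evaluation point and of a subspace $Y\subseteq F$, which may be enlarged at each answer. Then, with probability at least $7/8$, every evaluation point $z$, and the output $z$, satisfy*

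$$|\langle w,z\rangle|\le\eta\|w\|\,\|z\|\qquad\forall w\in F\cap Y^\perp,$$

*where $Y$ is taken at the moment when $z$ is chosen.*

The hard problem has $T$ scales. At each scale, about $\kappa$ vectors must be averaged to find the next direction of progress, and each of these vectors is concealed in the sum of $s$ gradients.

Fix $\kappa\ge4$, and put

$$\vartheta=2^{-17}\kappa,\qquad b=\lceil\vartheta\rceil,\qquad r_t=32\cdot128^{-t},\qquad G_t=2r_t\sqrt\vartheta .$$

Consider the rooted tree of depth $T\ge1$ in which every inner node has $16b$ children. Assume that $s(16b)^T\le m$. For a leaf $\lambda$, let $\lambda|t$ be its ancestor at depth $t$.

Choose mutually orthonormal vectors: $u_v$ for each inner node $v$, $e_v$ for each node $v$ other than the root, and $f_{\lambda,i}$ for each leaf $\lambda$ and $i=1,\dots,s$. Their span $F$ has dimension at most $4m$. Define

$$y_\lambda=\sum_{t=1}^T\big(G_te_{\lambda|t}-2r_tu_{\lambda|(t-1)}\big),\qquad \bar f_{\lambda,i}=f_{\lambda,i}-\frac1s\sum_{j=1}^sf_{\lambda,j}.$$

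Note that $\|y_\lambda\|^2\le\kappa$.

Let $\chi:\mathbb R^n\to[0,1]$ be a radial $C^\infty$ function that equals $1$ for $\|z\|\le1$, vanishes for $\|z\|\ge2$, and has gradient and Hessian of norm at most $5$. One is obtained by smoothing a piecewise quadratic profile. Let $\rho:\mathbb R\to\mathbb R$ be a $C^\infty$ function with $\rho=0$ on $(-\infty,1]$, $0\le\rho''\le1$, and $\rho'=1$ on $[3,\infty)$. Put

$$C_t(\alpha)=\frac{4G_t^2}\kappa\,\rho\Big(-\frac{\kappa\alpha}{4G_t}\Big),$$

and let $\alpha_t$ minimize $\alpha^2+G_t\alpha+C_t(\alpha)$.

The problem depends on a secret leaf $\lambda^*$. Write

$$u_t^*=u_{\lambda^*|(t-1)},\qquad e_t^*=e_{\lambda^*|t},\qquad z_t=\sum_{j\le t}(r_ju_j^*+\alpha_je_j^*),$$

and define

$$\Gamma_t(z)=2^{-10}r_t^2\,\chi\Big(\frac{8(z-z_t)}{r_t}\Big)+\chi\Big(\frac z{\sqrt\kappa}\Big)C_t(\langle e_t^*,z\rangle).\tag{4.1}$$

With $\eta=r_T/(500\kappa)$ and $M=s\sqrt{m\kappa}/\eta$, the objectives are

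$$\psi_{\lambda,i}(z)=\|z\|^2+\langle y_\lambda+M\bar f_{\lambda,i},z\rangle+\sum_{t\ge1:\ \lambda|t=\lambda^*|t}\Gamma_t(z).\tag{4.2}$$

Copies of $\|z\|^2-2$ bring the number of objectives up to $m$. Let $B_t$ and $B_t'$ be the closed balls about $z_t$ of radii $r_t/4$ and $r_t/8$. The next lemma is also proved in the appendix.

**LEMMA 4.2.** *The ball $B_1$ lies in the unit ball, and $B_{t+1}$ lies in the interior of $B_t'$. The problem just defined belongs to $\mathcal P(m,n,s,\kappa)$, and its solution is $z_T$. The active objectives are exactly the $s$ functions $\psi_{\lambda^*,i}$. Their gradients at $z_T$ are affinely independent, and their multipliers equal $1/s$.*

Now let $\lambda^*$ be uniformly distributed, independently of $U$ and of the seed of the method. We use the following terms.

- A leaf is *complete* once a gradient of each of its $s$ objectives has been evaluated.
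- A node is *open* once a leaf of its subtree is complete.
- Level $t$ is *unlocked* once $\lambda^*|t$ is open or $b$ children of $\lambda^*|(t-1)$ are open.

Either condition for unlocking implies that $\lambda^*|(t-1)$ is open. The unlocked levels therefore always form an initial segment of $\{1,\dots,T\}$.

In the *restricted run*, each call is answered from (4.2) with $\Gamma_t$ omitted for every level $t$ that is locked just before the call.

**LEMMA 4.3.** *Let $n\ge400Nm/\eta^2$. With probability at least $7/8$, the restricted run coincides with the true run and, if some level is locked at the end, the output is at distance at least $r_T/8$ from the solution.*

*Proof.* Fix $\lambda^*$ and apply Lemma 4.1 to the restricted run. Let $Y$ be spanned by the vectors $y_\lambda+M\bar f_{\lambda,i}$ of the objectives differentiated so far, together with $u_j^*$ and $e_j^*$ for the unlocked levels $j$. Because $\chi$ is radial, each gradient returned has the required form. Assume that the conclusion of Lemma 4.1 holds.

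Let $z$ be an evaluation point or the output, and suppose that some level is locked when $z$ is chosen. Let $t$ be the first such level. We show that $z\notin B_t$ and that every $\Gamma_j$ with $j\ge t$ vanishes near $z$. This is clear if $\|z\|>2\sqrt\kappa$, so assume the contrary.

Let $J$ be the set of open children of $\lambda^*|(t-1)$. Then $|J|\le b-1<\vartheta$ and $\lambda^*|t\notin J$. Let $w$ be any one of the vectors

$$w_0=u_t^*+\vartheta^{-1/2}\sum_{v\in J}e_v,\qquad e_t^*,\ \dots,\ e_T^*.$$

We have $\|w\|\le\sqrt2$, and $w$ is orthogonal to $u_j^*$ and $e_j^*$ for $j<t$.

The vector $w$ is also orthogonal to $y_\lambda$ for every complete $\lambda$. For $w=e_j^*$, this holds because no complete leaf descends from $\lambda^*|t$. For $w=w_0$, a complete leaf either does not descend from $\lambda^*|(t-1)$, or descends from a member of $J$. In the first case the inner product is zero term by term. In the second it equals $-2r_t+\vartheta^{-1/2}G_t=0$.

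For each incomplete leaf $\lambda$, choose an index $i(\lambda)$ whose objective has not been differentiated, and put

$$w'=\frac sM\sum_{\lambda\text{ incomplete}}\langle y_\lambda,w\rangle f_{\lambda,i(\lambda)}.$$

Since $\langle\bar f_{\lambda,i},f_{\lambda,i(\lambda)}\rangle=-1/s$ for $i\ne i(\lambda)$, the vector $w+w'$ is orthogonal to $Y$. The choice of $M$ gives $\|w'\|\le\eta\|w\|$. Therefore

$$|\langle w,z\rangle|\le\big(\eta\|w+w'\|+\|w'\|\big)\|z\|\le9\eta\sqrt\kappa<\frac{r_T}{50\sqrt\kappa}.\tag{4.3}$$

On $B_t$ we have $\langle w_0,\cdot\rangle\ge r_t-\sqrt2\,r_t/4>r_t/2$. So $z\notin B_t$, and hence $z\notin B_j$ for all $j\ge t$. Moreover, $C_j$ vanishes on $[-4G_j/\kappa,\infty)$, and $4G_j/\kappa>r_T/(50\sqrt\kappa)$. By (4.3), both terms of $\Gamma_j$ vanish near $z$ for all $j\ge t$.

Thus every answer in the restricted run is a true answer, and the two runs coincide by induction on the calls. If level $t$ is the first one locked at the end, the output lies outside $B_t$, while $z_T\in B_t'$. □

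**LEMMA 4.4.** *If a method makes fewer than $sbT/2$ gradient evaluations, then with probability at least $7/8$ some level is locked at the end of the restricted run.*

*Proof.* Call level $t$ *lucky* if it is unlocked at a moment when $\lambda^*|t$ is open. We claim that this has probability at most $1/16$.

Fix $U$, the seed, and $\lambda^*|(t-1)$. Consider an auxiliary run, defined like the restricted run except that $\Gamma_t,\dots,\Gamma_T$ are always omitted. It does not depend on the rest of $\lambda^*$. It agrees with the restricted run up to and including the call that unlocks level $t$.

The children of $\lambda^*|(t-1)$ are opened one at a time. Hence level $t$ can be lucky only if $\lambda^*|t$ is among the first $b$ children opened in the auxiliary run. Since $\lambda^*|t$ is uniform among $16b$ children, the claim follows.

By Markov's inequality, with probability at least $7/8$ at most $T/2$ levels are lucky. If level $t$ is unlocked and not lucky, then $b$ children of $\lambda^*|(t-1)$ other than $\lambda^*|t$ are open. The subtrees of all such children, over all $t$, are disjoint. Unlocking every level would therefore require at least $bT/2$ complete leaves, hence at least $sbT/2$ gradient evaluations. □

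**THEOREM 4.5.** *There is an absolute constant $c_2$ with the following property. Let $\kappa\ge4$, and suppose that*

$$T:=\left\lfloor\min\left\{\frac{\log(1/\epsilon)}{\log128},\ \frac{\log(m/s)}{\log(16\kappa)}\right\}\right\rfloor\ge1,\qquad n\ge\frac{c_2Nm\kappa^2}{\epsilon^2}.$$

*Consider a randomized method that makes at most $N$ calls, of which fewer than $2^{-18}s\kappa T$ are gradient evaluations. On some problem in $\mathcal P(m,n,s,\kappa)$, its output is farther than $\epsilon$ from $x^*$ with probability at least $3/4$. This problem has $C^\infty$ objectives, and exactly $s$ of them are active at $x^*$, with affinely independent gradients and positive multipliers.*

*Proof.* Since $\vartheta\le b\le\kappa$, we have $s(16b)^T\le m$ and $2^{-18}s\kappa T\le sbT/2$. Also $r_T\ge32\epsilon$, so $n\ge400Nm/\eta^2$ for a suitable $c_2$.

By Lemmas 4.3 and 4.4, the error is at least $r_T/8>\epsilon$ with probability at least $3/4$ over $U$, $\lambda^*$ and the seed. The same is therefore true for some fixed $U$ and $\lambda^*$. Lemma 4.2 gives the remaining assertions. □

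Thus the lower bound holds even under the regularity assumptions of the local analysis in [21]. Together with Corollary 3.4, it yields the main result.

**COROLLARY 4.6.** *Let $\kappa\ge4$, $0<\epsilon\le1/128$ and $m\ge s(16\kappa)^{\log_{128}(1/\epsilon)}$. Consider methods whose number of calls is bounded independently of $n$, and which, for every $n$ and every problem in $\mathcal P(m,n,s,\kappa)$, return a point within $\epsilon$ of $x^*$ with probability at least $1/2$. The smallest worst-case number of gradient evaluations of such a method is $\Theta(s\kappa\log(1/\epsilon))$, with absolute constants.* □

**4.2. Deterministic methods.** Without randomization, a small active set gives no worst-case protection. A related obstruction for Frank–Wolfe methods appears in [9].

**THEOREM 4.7.** *Let $n\ge2N+2$. Consider a deterministic method that makes at most $N$ calls, of which fewer than $m$ are gradient evaluations. On some problem in $\mathcal P(m,n,1,1)$ with a single active objective, its output is at distance at least $1/2$ from $x^*$.*

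*Proof.* We use $\phi(x,\omega)=\frac12\|x\|^2+\langle a_\omega,x\rangle$, and fix $a_\omega$ when its gradient is first requested. The vectors $y_1,\dots,y_q$ fixed so far will satisfy $\|y_i\|^2=1+m$ and $\langle y_i,y_j\rangle=1$ for $i\ne j$. Put $\bar y_q=(y_1+\dots+y_q)/(q+m)$. Then

$$\langle\bar y_q,y_i\rangle=1,\qquad\|\bar y_q\|^2=\frac q{q+m}<\frac12.$$

Objectives not yet fixed are answered as if $a_\omega=\bar y_q$.

Let $W$ be the span of the $y_i$ and of all vectors submitted so far. When a new gradient is requested, set $y_{q+1}=\bar y_q+f$, where $f\perp W$ is scaled so that $\|y_{q+1}\|^2=1+m$. The inner products are as required. Since $\bar y_{q+1}=\bar y_q+f/(q+1+m)$, all earlier answers remain valid.

At the end, some objective $\omega^*$ has not been fixed, and $\dim W\le2N$. Choose a unit vector $f$ orthogonal to $W$ and to the output. Set $a_{\omega^*}=\bar y_q+f/2$, and set $a_\omega=\bar y_q+f$ for the other objectives not yet fixed. Then $\|a_{\omega^*}\|^2<3/4$, and $\langle a_\omega,a_{\omega^*}\rangle>\|a_{\omega^*}\|^2$ for all $\omega\ne\omega^*$. Hence $x^*=-a_{\omega^*}$, and only $\omega^*$ is active there. The error of the output has a component of length $1/2$ along $f$. □

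**4.3. The cost of choosing the working set.** Let $E_\omega$, $\omega\in\Omega$, be subsets of a finite set $E$, and suppose that some $s$ of them partition $E$. For every constant $c>1$, it is NP-hard to distinguish such systems from those in which no $cs$ sets cover $E$ [3], [1]. Reductions from covering problems are used for sparse regression in [8].

Choose orthonormal vectors $u$ and $e_j$, $j\in E$, and put

$$a_\omega=s\sum_{j\in E_\omega}e_j-\sum_{j\in E}e_j-u,\qquad\psi_\omega(z)=\tfrac12\|z\|^2+\langle a_\omega,z\rangle.\tag{4.4}$$

All objectives are equal at $u$, and the gradients there sum to zero over the partition. So the problem belongs to $\mathcal P(m,n,s,1)$ and has solution $u$. It can be written down without knowing the partition.

**PROPOSITION 4.8.** *Let $n\ge10^4N(|E|+1)$. Suppose that a method reaches accuracy $1/2$ with probability at least $1/2$ on every problem in $\mathcal P(m,n,s,1)$. Apply it to a uniformly random rotation of (4.4). With probability at least $3/8$, the sets $E_\omega$ whose gradients it evaluates cover $E$.*

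*Proof.* Apply Lemma 4.1 with $\eta=1/10$, with $F$ spanned by $u$ and the $e_j$, and with $Y$ spanned by the $a_\omega$ of the objectives differentiated. If an element $j$ is left uncovered, then $w=u-e_j$ is orthogonal to $Y$. An output with $\|z-u\|\le1/2$ would satisfy

$$\langle w,z\rangle\ge1-\frac{\sqrt2}2>\frac1{10}\cdot\sqrt2\cdot\frac32\ge\eta\|w\|\,\|z\|.$$

Hence success without a cover has probability at most $1/8$. □

A method with $O(s)$ gradient evaluations thus produces a cover of size $O(s)$. The reduction uses exact real answers, and we do not translate it into a theorem about bit complexity.

## 5. Conclusion.

For strongly convex minimax problems, the number of gradient evaluations can be bounded in terms of the number of objectives that carry an optimal multiplier, from any starting point and without nondegeneracy. In the regime of Corollary 4.6, the optimal bound is $\Theta(s\kappa\log(1/\epsilon))$, and randomization is needed to attain it. For a discretized problem with bounded $s$, the mesh affects the evaluation counts only through a logarithm in the number of sweeps.

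We have not shown that the number of sweeps is optimal, nor that the factor $s^2$ in Theorem 3.6 is necessary. When $m$ is small relative to the accuracy sought, the bounds of Corollary 3.4 and Theorem 4.5 do not match. No numerical claims are made. For practical use, the main question is which structured problems allow a fast replacement for the search in Step 2 of Algorithm 2.1.

## 6. Appendix: Proofs.

**6.1. Proof of Lemma 4.1.** Fix the seed. The run can be simulated by multiplying each submitted vector, including the output, by $U^T$, and each gradient of a function $\psi_\omega$ by $U$. At most $2N+1$ products are needed.

Let $W$ be the span, in the $z$ coordinates, of the vectors involved in the products so far. Given these products, $U$ is known on $W$ and is uniformly distributed among the isometries from $W^\perp$ onto $(UW)^\perp$. This follows by induction. The next vector to be multiplied is determined by the earlier products, and conditioning a uniform isometry on the image or preimage of one vector leaves it uniform on the orthogonal complement.

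Consequently, each submitted vector either lies in $W$, or is the sum of an element of $W$ and a multiple of a new vector $\xi_j$ that is uniform on the unit sphere of $W^\perp$. The $\xi_j$ are orthonormal. With $P$ the orthogonal projection onto $F$,

$$\mathbb E\sum_j\|P\xi_j\|^2\le\frac{(2N+1)r}{n-2N-1}\le\frac{\eta^2}{32}.$$

With probability at least $7/8$, the sum is at most $\eta^2/4$. In that event, the Cauchy–Schwarz inequality gives $\|P\xi\|\le\eta\|\xi\|/2$ for every $\xi$ in the span $\Xi$ of the $\xi_j$.

By induction and the hypothesis on the gradients, $W\subseteq Y+\Xi$ at all times. So each submitted point has the form $z=y+\xi$ with $y\in Y$ and $\xi\in\Xi$. Since $Y\subseteq F$, we have $\|z\|\ge\|(I-P)\xi\|\ge\|\xi\|/2$. For $w\in F\cap Y^\perp$, it follows that

$$|\langle w,z\rangle|=|\langle w,P\xi\rangle|\le\eta\|w\|\,\|z\|.\qquad\square$$

**6.2. Proof of Lemma 4.2.** We have $-G_t\le C_t'\le0$ and $0\le C_t''\le\kappa/4$. The derivative of $\alpha^2+G_t\alpha+C_t(\alpha)$ is positive at $0$ and negative at $-12G_t/\kappa$. Hence $|\alpha_t|\le12G_t/\kappa\le r_t$. Since $\rho(a)\ge a-3$ for all $a$,

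$$G_t\alpha_t+C_t(\alpha_t)\ge-\frac{12G_t^2}\kappa=-48\cdot2^{-17}r_t^2.\tag{6.1}$$

The inclusions between the balls follow from $\|z_1\|\le\sqrt2/4$, $\|z_{t+1}-z_t\|\le\sqrt2\,r_{t+1}$ and $r_{t+1}=r_t/128$. In particular, $\|z_T\|\le1$, and $z_T$ is interior to every $B_t'$.

*Curvature.* The Hessian of the first term of (4.1) has norm at most $2^{-10}\cdot64\cdot5<1/2$. It vanishes outside $B_t$ and in the interior of $B_t'$. The remaining shells are disjoint, so the same bound holds for any sum of these terms.

Let $C(z)$ be the sum of the functions $C_t(\langle e_t^*,z\rangle)$ over any set of levels. The $e_t^*$ are orthonormal, so

$$0\le\nabla^2C\le\frac\kappa4I,\qquad\|\nabla C\|\le\Big(\sum_tG_t^2\Big)^{1/2}\le\sqrt\vartheta,\qquad0\le C(z)\le\sqrt\vartheta\,\|z\|.$$

By the product rule, the Hessian of $\chi(z/\sqrt\kappa)C(z)$ differs from $\chi(z/\sqrt\kappa)\nabla^2C(z)$ by a matrix of norm at most $20\sqrt{\vartheta/\kappa}<1/2$. Therefore

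$$I\le\nabla^2\psi_{\lambda,i}\le(3+\kappa/4)I\le\kappa I.$$

The added objectives have Hessian $2I$.

*Stationarity.* Near $z_T$, all the factors $\chi$ in (4.1) equal $1$. Thus

$$\nabla\psi_{\lambda^*,i}(z_T)=\sum_t\big(2\alpha_t+G_t+C_t'(\alpha_t)\big)e_t^*+M\bar f_{\lambda^*,i}=M\bar f_{\lambda^*,i}.$$

These $s$ vectors are affinely independent and have mean zero. Since $z_T$ is orthogonal to every $f_{\lambda,i}$, the values $\psi_{\lambda,i}(z_T)$ do not depend on $i$.

*Active objectives.* Let $\lambda\ne\lambda^*$, and let $t$ be the first depth at which their ancestors differ. By (6.1),

$$\begin{aligned}\psi_{\lambda^*,i}(z_T)-\psi_{\lambda,i}(z_T)&=\sum_{j\ge t}\big(2^{-10}r_j^2+G_j\alpha_j+C_j(\alpha_j)\big)-2\sum_{j>t}r_j^2\\&\ge\Big(2^{-11}-\frac2{128^2-1}\Big)r_t^2>0.\end{aligned}$$

Also by (6.1), $\psi_{\lambda^*,i}(z_T)\ge-2\sum_tr_t^2>-1\ge\|z_T\|^2-2$, so the added objectives are inactive.

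Hence $z_T$ satisfies the KKT conditions, with multipliers $1/s$ on the objectives of $\lambda^*$. By convexity it is the solution, and $\delta_s=0$. □
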